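# One Union Bound: A Short Proof of the Optimal Watermarking Error under Semantic-Invariant Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai and He (2026) give the smallest miss-detection error of a language-model watermark when an adversary may rewrite text freely within its semantic cluster. This note gives a shorter, self-contained proof for every distortion measure and distortion level. The lower bound is one union bound, applied to the attack that replaces each text by a fixed representative of its cluster. A coin toss due to Huang et al. (2023) attains the bound and yields exactly the optimal scheme of Ai and He. The proof also shows that this fixed attack, which uses neither the key nor the detector, already forces the optimal error.

## 1. Introduction

A watermark for a large language model (LLM) makes the generated text depend on a secret key. The detector should recognize this dependence after paraphrasing, and should rarely flag human writing. Ai and He (2026) model paraphrasing by a partition of all texts into $K$ clusters. Their main theorem, the basis of their algorithm PASA, identifies the least miss-detection error at false-alarm level $\alpha$. It is $\sum_k(p_k-\alpha)_+$, minimized over the cluster probabilities $p_k$ that the distortion budget allows.

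Without attacks, the formula is due to Huang et al. (2023). He et al. (2025) treat general keys and distortion measures, and already state the version with clusters. Ai and He prove the lower bound by relaxing the attack, decomposing the joint law of text and key, and estimating each piece in two ways. Appendix B discusses related work further.

The answer depends only on the cluster probabilities. *Can the lower bound be proved without decomposing the joint law at all?*

It can. Fix one representative text in each cluster, and call a cluster *heavy* if its probability exceeds $\alpha$. When the generated text lies in a heavy cluster, either rewriting it to the representative defeats the detector, or the detector accepts a heavy representative. A human could have written any representative, so each is accepted with probability at most $\alpha$. Therefore

$$
\text{total heavy mass}\;\le\;\text{miss-detection error}+\alpha\cdot(\text{number of heavy clusters}).
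$$

This is the entire lower bound. The note contributes:

- A proof of the lower bound from one pointwise inequality, with no conditioning and no auxiliary lemma.
- A derivation of the optimal scheme at every distortion level from the known coin-toss coupling. Ai and He write out the distortion-free case.
- A stronger conclusion at no extra cost: one fixed attack and $K$ attack-free false-alarm constraints determine the optimal value.

## 2. A Framework for Robust Watermarking

The model is that of Ai and He, with the length superscript $T$ dropped from texts and keys.

**Texts and Clusters.** The set $\mathcal X=\mathcal V^T$ of texts is finite, and the unwatermarked model has law $Q$ on it. The clusters are the fibers of a surjection $f:\mathcal X\to[K]$.

**Watermark Embedding.** An embedding is a joint law $P_{X,\zeta}$ of a text $X$ and a key $\zeta\in\mathcal Z^T$. Its text marginal is denoted by $P$. Its distortion is $\mathsf D(P,Q)$, for an arbitrary measure of dissimilarity $\mathsf D$.

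The key space may be discrete or continuous. It has at least $K+1$ points, as in the optimal scheme of Ai and He, and Appendix A shows that fewer do not suffice in general. Label any $K+1$ of them $1,\dots,K,\tilde\zeta$, in any order. The last is the *overflow state*.

**Detection under Attacks.** A detector is a measurable map $\gamma:\mathcal X\times\mathcal Z^T\to\{0,1\}$, where $1$ accepts the text as watermarked. Human text has an arbitrary law $R$ and is independent of the key. The false-alarm (FA) and miss-detection (MD) errors are

$$
\beta_0(R)=\mathbb E_{R\otimes P_\zeta}\Big[\max_{y:\,f(y)=f(X)}\gamma(y,\zeta)\Big],
\qquad
\beta_1=\mathbb E_{P_{X,\zeta}}\Big[\max_{y:\,f(y)=f(X)}\big(1-\gamma(y,\zeta)\big)\Big].
$$

**Optimization Problem.** For $\alpha\in(0,1)$ and $\epsilon\ge0$, the problem is

$$
\beta_1^*=\inf_{\gamma,\;P_{X,\zeta}}\beta_1
\quad\text{subject to}\quad
\sup_R\beta_0(R)\le\alpha,\qquad \mathsf D(P,Q)\le\epsilon. \tag{P}
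$$

## 3. Main Results and Algorithm

### 3.1 Main Results

For a text law $P$, write

$$
p_k=P\big(f^{-1}(k)\big),\qquad
H=\{k:p_k>\alpha\},\qquad
b(P)=\sum_{k\in[K]}(p_k-\alpha)_+=\sum_{k\in H}p_k-\alpha|H|.
$$

**The Optimal Error.** The first statement is Theorem 1 of Ai and He.

**Theorem 1 (Minimum MD Error).** *For every $(Q,\alpha,\epsilon,f)$,*

$$
\beta_1^*=\inf_{P:\ \mathsf D(P,Q)\le\epsilon}\ \sum_{k\in[K]}(p_k-\alpha)_+ .
$$

*If either infimum is attained, so is the other.*

The proof is in Appendix C. Ai and He write a minimum on the right, which presupposes attainment. Since $b$ is continuous on a compact simplex, attainment holds whenever the distortion ball is nonempty and closed. This covers total variation and Kullback–Leibler divergence.

**The Optimal Scheme.** The second statement supplies the matching construction.

**Theorem 2 (Optimal Embedding and Detection).** *Let $P$ be any text law, and let $\gamma^*(x,\zeta)=\mathbf 1\{f(x)=\zeta\}$. Draw the key according to*

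$$
P^*_\zeta(k)=\min(p_k,\alpha)\quad(k\in[K]),\qquad P^*_\zeta(\tilde\zeta)=b(P), \tag{1}
$$

*and then the text according to*

$$
P^*(x\mid k)=\frac{P(x)\mathbf 1\{f(x)=k\}}{p_k},\qquad
P^*(x\mid\tilde\zeta)=\frac{P(x)}{p_{f(x)}}\cdot\frac{(p_{f(x)}-\alpha)_+}{b(P)}. \tag{2}
$$

*This scheme has text marginal $P$, worst-case FA error at most $\alpha$, and MD error $b(P)$.*

In (2), only keys of positive probability are considered, and texts in clusters of probability zero receive mass zero. The proof is in Appendix D.

By Theorem 1, the choice $P=Q$ is optimal among distortion-free schemes. This is the formal version of Theorem 2 of Ai and He, whose bijection $\mathsf{vec2num}$ is the arbitrary labeling of keys in Section 2.

### 3.2 Algorithm

The scheme is easiest to analyze when the text is drawn before the key.

**(G1) Generate.** Draw $X\sim P$ and set $\zeta=f(X)$.

**(G2) Erase.** If $f(X)=k\in H$, replace $\zeta$ by $\tilde\zeta$ with probability $1-\alpha/p_k$.

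This is the coupling of Huang et al. (2023, Theorem 3.2), applied to cluster labels.

## 4. Comparison with Earlier Proofs

**Lower Bound.** Both this proof and that of Ai and He apply the FA constraint to a human who always writes the same text. Their proof then takes five steps:

1. It passes to the detection probability and enlarges a minimum over rewrites to a maximum.
2. It splits the resulting expectation by cluster.
3. It bounds each piece by the cluster probability.
4. It conditions on the key to bound each piece by $\alpha$.
5. It takes the smaller bound for each piece, sums, and converts back to an error.

Here those steps are replaced by taking the expectation of one inequality, (3) below. The attack-free theorem is not invoked. It is the special case in which $f$ is injective.

**The Arguments Are Different.** Let $K=1$, $|\mathcal X|=n\ge2$ and $\alpha=1/n$. Take a key uniform on $\mathcal X$ and the detector $\mathbf 1\{x=\zeta\}$. Each fixed text is accepted with probability $\alpha$, so the FA constraint holds in its attack-free form only. The maximum in step 1 is identically $1$, which leaves only $\beta_1\ge0$. Inequality (3) still gives $\beta_1\ge1-\alpha$.

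**Achievability.** Starting from (1) and (2), one must check the text marginal and compute two errors. Starting from the coin toss, the marginal is correct by construction, and both errors are read from the law of the key.

## 5. Conclusion

Each heavy cluster can spend an FA budget of $\alpha$, and its remaining mass is missed. A union bound over fixed representatives shows that this loss is unavoidable. Erasing the cluster label on exactly the excess mass attains it.

## 6. Limitations

Theorems 1 and 2 and the optimal coupling are known, and the earlier proof is already elementary. The contribution is the shorter lower-bound argument and the weaker hypotheses it needs. The step-by-step comparison is with the proof of Ai and He. For the other papers, the comparison rests on their statements and proof outlines rather than their supplementary proofs. Like the original theorems, the results concern whole sequences and give no guarantee for the token-level PASA implementation.

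# Appendix

## A. Additional Results

The proofs of Theorems 1 and 2 do not use this section.

**One Fixed Attack Suffices.** Fix any texts $x_k\in f^{-1}(k)$. In (P), replace the objective by $\mathbb E[1-\gamma(x_{f(X)},\zeta)]$, and replace the FA constraint by the $K$ conditions $\mathbb E\,\gamma(x_k,\zeta)\le\alpha$. The optimal value is unchanged, even if randomized detectors with values in $[0,1]$ are allowed.

Indeed, these changes can only lower the value. The lower bound in Appendix C uses only the new objective and constraints, and (3) remains true for $[0,1]$-valued $\gamma$.

**The Number of Keys Is Sharp.** Require $P=Q$, and suppose that every cluster is heavy. Then $K\alpha<1$ and $b(Q)=1-K\alpha$. By the FA constraint, a key under which some text is accepted has probability at most $\alpha$. If there are at most $K$ keys, one has probability at least $1/K>\alpha$, so at most $K-1$ keys ever lead to acceptance. Hence $\beta_1\ge1-(K-1)\alpha>b(Q)$.

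## B. Related Works

**Optimal Watermarks.** Huang et al. (2023) prove the attack-free formula for total-variation distortion. They also express the robust optimum for a general perturbation graph as a linear program. He et al. (2025) introduce the framework used here, including its cluster version. He et al. (2026) study prescribed key distributions, and separate heavy from light texts to decide when the bound can be attained. Huang, Tian and Narayanan (2026) settle the distortion-free multi-bit problem without attacks.

**Sources of the Ideas.** Testing the FA constraint on point masses is standard in this literature, and the coin toss is from Huang et al. (2023). Bounding the probability of a threshold event by an error probability plus a counting term is the pattern of the converse of Verdú and Han (1994). Watermark removal by a map independent of the key and detector appears, in a different model, in Sato et al. (2023). The proof below combines these ideas and uses no result from these papers.

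## C. Proof of Theorem 1

Take any feasible scheme, with text marginal $P$, and choose one text $x_k$ in each cluster $k$. For every outcome,

$$
\mathbf 1\{f(X)\in H\}\;\le\;\big[1-\gamma(x_{f(X)},\zeta)\big]+\sum_{k\in H}\gamma(x_k,\zeta). \tag{3}
$$

Indeed, the right side is nonnegative, and when $f(X)\in H$ the subtracted term also occurs in the sum.

The bracket has mean at most $\beta_1$, because $x_{f(X)}$ is an allowed rewrite of $X$. Each summand depends on the key alone and has mean at most $\beta_0(\delta_{x_k})\le\alpha$, where $\delta_{x_k}$ is the point mass at $x_k$. Taking expectations gives

$$
\sum_{k\in H}p_k\le\beta_1+\alpha|H|,\qquad\text{that is,}\qquad\beta_1\ge b(P).
$$

Conversely, for every $P$ with $\mathsf D(P,Q)\le\epsilon$, Appendix D constructs a feasible scheme with $\beta_1=b(P)$. The two infima are therefore equal, and one is attained exactly when the other is. $\blacksquare$

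## D. Proof of Theorem 2

Put $e_k=1-\alpha/p_k$ for $k\in H$ and $e_k=0$ otherwise, so that $p_ke_k=(p_k-\alpha)_+$. Draw $X\sim P$. Set $\zeta=\tilde\zeta$ with probability $e_{f(X)}$, and $\zeta=f(X)$ otherwise. Then

$$
\Pr(X=x,\ \zeta=f(x))=P(x)(1-e_{f(x)}),\qquad
\Pr(X=x,\ \zeta=\tilde\zeta)=P(x)\,e_{f(x)}.
$$

Summing out the text gives (1), and dividing by (1) gives (2). So this is the stated embedding, and its text marginal is $P$.

The detector $\gamma^*$ sees a text only through its cluster, so no attack changes its output. A human text in cluster $k$ is accepted with probability $\Pr(\zeta=k)\le\alpha$, whence $\beta_0(R)\le\alpha$ for every $R$. A watermarked text is missed exactly when $\zeta=\tilde\zeta$, whence $\beta_1=b(P)$. $\blacksquare$
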